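\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem*{mymodel}{The Generalized Spline Model}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\md}{\mu^\dagger}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal Pointwise Convergence of General Smoothing Splines\\ with Non-Gaussian Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of an element of a Hilbert ball from exponential family responses whose natural parameters are uniformly bounded random linear functionals of it.
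We construct one explicit estimator that is minimax, up to a constant, for every bounded linear functional at every sample size.
The constant does not depend on the space, its dimension or the design, and there are no logarithmic factors.
A refinement gives asymptotically valid confidence intervals of optimal order for every functional.
The usual penalized likelihood spline has neither property.
With regularization $\lambda_n=n^{-p}$ it converges pointwise in probability for $0<p\le\frac23$, it can diverge for every $p>\frac23$, and even with the best choice of $\lambda_n$ it can miss the optimal rate by a factor $n^{1/6-o(1)}$.
\end{abstract}

\section{Introduction}

Let $\cH$ be a Hilbert space.
In the general spline problem \cite{wahba90} one observes pairs $(L_i,y_i)\in\cH^*\times\mathbb{R}$, $i=1,\dots,n$, in which $y_i$ is $L_i\md$ plus noise, and wishes to estimate $\md\in\cH$.
For binary responses, counts and other non-Gaussian data the corresponding model is
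\begin{equation}\label{eq:model}
y_i\mid L_i\sim P_{L_i\md},\qquad P_\theta(\mathrm{d}y)=e^{\theta y-b(\theta)}\phi_0(\mathrm{d}y),
\end{equation}
and the usual estimator \cite{osullivan86} is the minimizer $\mu^n$ of the penalized likelihood
\begin{equation}\label{eq:fn}
f_n(\mu)=\frac1n\sum_{i=1}^n\big(b(L_i\mu)-y_iL_i\mu\big)+\frac{\lambda_n}{2}\|\mu\|^2 .
\end{equation}
Examples include logistic and Poisson smoothing splines, kernel logistic regression and generalized linear models of any dimension.

Thorpe and Johansen \cite{thorpe17} study general splines one functional at a time.
They ask that $F(\mu^n)\to F(\md)$ in probability for each $F\in\cH^*$, with no conditions on eigenvalues or eigenfunctions and no additional smoothness of $\md$.
They prove this for least squares with $\lambda_n=n^{-p}$, $0<p\le\frac12$.
Their work raises two questions: which scalings of $\lambda_n$ give pointwise convergence, and how fast can that convergence be?
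We answer both for the model \eqref{eq:model}.

For least squares the second question has a classical answer.
A spline with $\lambda_n$ of order $1/n$ is the minimax linear estimator over a ball for all functionals at once \cite{li82,speckman79}, and under Gaussian noise nonlinear estimators gain at most a constant \cite{donoho94}.
If $F=(\xi,\cdot)$ and $U=\E L_1^*L_1$, the resulting error is of order
\begin{equation}\label{eq:rate}
r_n(F)=\big(\xi,(nU+I)^{-1}\xi\big)^{1/2}.
\end{equation}
This theory relies on linearity.
With so little regularization the fitted function is very noisy, and $F(\mu^n)$ is accurate only because the noise averages out.
A nonlinear link turns some of the noise into bias, which does not average out.
It is therefore not clear that \eqref{eq:rate} can be attained in \eqref{eq:model}, let alone by the same estimator for all $F$.

Two lines of work bear on this.
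The first analyses likelihood estimators in function spaces.
It provides rates in norm \cite{cox90,dou12,kalogridis26} and pointwise limit theorems \cite{shang13,shang15} under spectral conditions on the model; linear functionals in the least squares case are treated in \cite{tuo24}.
The second considers models of growing dimension.
There the bias of maximum likelihood leads to conditions relating the dimension to $n$ \cite{portnoy88}.
These can be weakened by the jackknife \cite{lin24} or by higher order bias reduction \cite{koltchinskii23}.
The bounds of \cite{jun21} for single functionals in logistic regression contain no dimension factor, but hold only once the design is informative enough relative to the dimension.
The general theory of linear functionals in \cite{juditsky09} covers binary and Poisson data whose \emph{mean} is affine in the unknown, which is not the case in \eqref{eq:model}.

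Our main result is that one estimator attains \eqref{eq:rate} for every $F$, every design and every $n$, with a constant that depends only on the family and on a bound for $\|L_i\|\|\md\|$.
No estimator does better for any $F$.
We know of no earlier result of this kind for logistic or Poisson regression.
When the observation operators vary continuously over a compact set we also remove the constant asymptotically: Bayesian intervals in the sense of Wahba \cite{wahba83} and Gu \cite{gu92}, centred at a corrected spline, have at least their nominal coverage at the usual levels, uniformly in $F$ and $\md$.

The correction cannot be replaced by a better choice of $\lambda_n$.
We show that the critical exponent for \eqref{eq:fn} is $p=\frac23$, and we give a Poisson model in which every $\lambda_n$, including one chosen with knowledge of $F$ and $\md$, loses a factor $n^{1/6-o(1)}$.
The cause is an incidental parameter effect of the type found by Neyman and Scott \cite{neyman48}.

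The proof is organized around a norm on random functions with two properties.
A smoothing spline treats an error that is bounded in this norm as if it were independent noise, and boundedness survives multiplication of independent functions.
We first estimate an exponential of $L\md$, which solves a linear equation in a larger Hilbert space, and then take its logarithm using only independent products.
Several ingredients are borrowed.
The larger space is the one used in \cite{shalev11}.
For binary data the linear equation is that of least squares density ratio estimation \cite{kanamori09}, and we solve it by the averaged recursion of \cite{bach13}.
Products of independent estimates are used to reduce bias in \cite{koltchinskii23,newey18}, and ours are weighted as in the Poisson estimator of \cite{beskos06}.

Our setting differs from \cite{thorpe17} in that the whole norm is penalized and a bound on $\|\md\|$ is known.
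Some such bound is needed for a uniform result, since the information in a binary response vanishes as $|\theta|\to\infty$.
We make no attempt to optimize the dependence of the constants on it.

Section~\ref{sec:prelim} sets out the model and the norm just described.
Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:special} applies them to Sobolev spaces.

\section{Preliminary Material}\label{sec:prelim}

\subsection{Notation}

Inner products are written $(\cdot,\cdot)$, and $\xi\in\cH$ always denotes the representer of $F\in\cH^*$.
For self-adjoint operators, $A\preceq B$ means that $B-A$ is positive semi-definite.
The symbols $O_p$ and $o_p$ have their usual meaning, $a_n\asymp b_n$ means that the ratio stays between two positive constants, and $\Phi$ is the standard normal distribution function.
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\phi_0$ and on the radius $R$ introduced below.

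\subsection{The Spline Framework}

\begin{mymodel}
The observation operators are $L_t=(\eta_t,\cdot)$, indexed by $t\in\cI\subset\mathbb{R}^d$.
The pairs $(t_i,y_i)$ are iid with $t_i\sim\phi_T$, and $y_i$ follows \eqref{eq:model} with $L_i=L_{t_i}$.
We write
\[
\eta_i=\eta_{t_i},\qquad g(t)=L_t\md,\qquad \epsilon_i=y_i-b'(g(t_i)),\qquad U=\int\eta_tL_t\,\phi_T(\mathrm{d}t).
\]
\end{mymodel}

\noindent\textbf{Assumptions:}
\begin{enumerate}
\item $\cH$ is separable, $t\mapsto\eta_t$ is measurable and $\|\eta_t\|\le1$ for all $t\in\cI$.
\item $\|\md\|\le R$ for a known $R>0$, and $b(\theta)=\log\int e^{\theta y}\phi_0(\mathrm{d}y)$ is finite on an open interval containing $[-R,R]$.
\item For some $\tau>0$ the measures $\phi_0$ and $\phi_0(\cdot+\tau)$ are not mutually singular.
\end{enumerate}

Any other bound on $\|\eta_t\|$ reduces to Assumption 1 by rescaling.
Assumption 3 holds as soon as $\phi_0$ has two atoms or a nonzero absolutely continuous part, so it includes all the families in common use.
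On a neighbourhood of $[-R,R]$ the function $b$ is smooth, $c\le b''\le C$, and each moment of $P_\theta$ is bounded.
Assumption 3 is used through the following identity.

\begin{lemma}\label{lem:linear}
There are measurable $a,w:\mathbb{R}\to[0,1]$ and $w_0>0$ such that, for $|\theta|\le R$,
\begin{equation}\label{eq:linear}
\int a\dd P_\theta=e^{\tau\theta}\int w\dd P_\theta,\qquad \int w\dd P_\theta\ge w_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma\neq0$ be the minimum of the measures $\phi_0$ and $\phi_0(\cdot+\tau)$.
Both $\sigma$ and $\sigma(\cdot-\tau)$ are at most $\phi_0$; call their densities $w$ and $a$.
Then $\int ae^{\theta y}\dd\phi_0=\int e^{\theta(y+\tau)}\dd\sigma=e^{\tau\theta}\int we^{\theta y}\dd\phi_0$.
The function $\theta\mapsto\int w\dd P_\theta$ is continuous and positive.
\end{proof}

For logistic regression $\tau=1$, $a(y)=y$ and $w(y)=1-y$.

\subsection{The Noise Level of a Random Function}

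\begin{mydef}
For a jointly measurable, possibly complex, random function $X$ on $\cI$ let
\[
|X|_\infty=\sup_{t\in\cI}\big(\E|X(t)|^2\big)^{1/2},\qquad
|X|_*=\sup_{\|u\|_{L^2(\phi_T)}\le1}\Big(\E\Big|\int uX\dd\phi_T\Big|^2\Big)^{1/2},
\]
where $u$ is deterministic.
The \emph{noise level} of $X$ at sample size $n$ is $[X]_n=|X|_\infty+\sqrt n\,|X|_*$.
\end{mydef}

Both suprema are outside the expectation.
A function with bounded noise level need not be small anywhere, but each fixed average of it is of order $n^{-1/2}$.

\begin{lemma}\label{lem:product}
If $X$ and $Y$ are independent then $[XY]_n\le[X]_n|Y|_\infty$.
\end{lemma}

\begin{proof}
Clearly $|XY|_\infty\le|X|_\infty|Y|_\infty$.
If $\|u\|_{L^2(\phi_T)}\le1$, conditioning on $Y$ gives
$\E|\int uYX\dd\phi_T|^2\le|X|_*^2\,\E\|uY\|^2_{L^2(\phi_T)}\le|X|_*^2|Y|_\infty^2$.
\end{proof}

The next lemma explains the name.
If the $X(t_i)$ were replaced by independent centred errors of variance $\sigma^2$, the left side of (ii) would equal $\sigma^2\,\E\sum_iu_i^2$.
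Part (i) is an exchangeability argument of the kind used in \cite{mourtada22}.

\begin{lemma}\label{lem:spline}
Under Assumption 1 let $\rho>0$, $G=\sum_{i=1}^n\eta_iL_i+\rho I$ and $u_i=(\xi,G^{-1}\eta_i)$.
Let $X$ be a real random function independent of $t_1,\dots,t_n$.
Then, with $C$ depending only on a lower bound for $\rho$,
\begin{itemize}
\item[(i)] $\E\sum_iu_i^2+\rho\,\E\|G^{-1}\xi\|^2=\E(\xi,G^{-1}\xi)\le C\big(\xi,(nU+\rho I)^{-1}\xi\big)$;
\item[(ii)] $\E\big(\sum_iu_iX(t_i)\big)^2\le C[X]_n^2\,\E\sum_iu_i^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\nu=G^{-1}\xi$.
The equality is $(\nu,G\nu)=(\xi,\nu)$.
Draw a further independent point $t_0$ and put $\nu_+=(G+\eta_0L_0)^{-1}\xi$.
The Sherman--Morrison formula gives $|L_0\nu|\le(1+1/\rho)|L_0\nu_+|$, and by exchangeability
\[
(n+1)\E(L_0\nu_+)^2=\E\sum_{i=0}^n(L_i\nu_+)^2\le\E(\xi,\nu_+)\le\E(\xi,\nu).
\]
Hence $\E(\nu,(nU+\rho I)\nu)\le C\,\E(\xi,\nu)$.
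The claim follows from the Cauchy--Schwarz inequality
\[
\big(\E(\xi,\nu)\big)^2\le\big(\xi,(nU+\rho I)^{-1}\xi\big)\,\E\big(\nu,(nU+\rho I)\nu\big).
\]

(ii) Assume $[X]_n=1$ and let $\Gamma(s,t)=\E X(s)X(t)$.
Then $|\Gamma|\le1$ and, for real $u$ and all $s$,
\begin{equation}\label{eq:Gamma}
0\le\iint u(s)u(t)\Gamma(s,t)\,\phi_T(\mathrm{d}s)\phi_T(\mathrm{d}t)\le\frac{\|u\|^2_{L^2(\phi_T)}}{n},
\qquad\int\Gamma(s,t)^2\phi_T(\mathrm{d}t)\le\frac1n .
\end{equation}
The last bound holds because $|\int u\,\Gamma(s,\cdot)\dd\phi_T|\le|X|_\infty|X|_*\|u\|_{L^2(\phi_T)}$.
With $\Gamma_{ij}=\Gamma(t_i,t_j)$ and $S=\E\sum_iu_i^2$, the quantity to be bounded is at most $S+n(n-1)\E u_1u_2\Gamma_{12}$.

Let $G_0$ be $G$ without its first two terms.
For $i,j\in\{1,2\}$ put $\alpha_i=(\xi,G_0^{-1}\eta_i)$ and $K_{ij}=(\eta_i,G_0^{-1}\eta_j)$, so that $K\succeq0$ and $|K_{ij}|\le1/\rho$.
The $n\times n$ matrix $H_{ij}=(\eta_i,G^{-1}\eta_j)$ satisfies $0\preceq H\preceq I$, and the Woodbury formula gives
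\[
(I+K)(u_1,u_2)^\top=(\alpha_1,\alpha_2)^\top,\qquad H_{12}=K_{12}/\det(I+K).
\]
Set $c_i=\alpha_i/(1+K_{ii})$.
Then $c_1=u_1+K_{12}u_2/(1+K_{11})$, and similarly for $c_2$.
It follows that $c_1^2+c_2^2\asymp u_1^2+u_2^2$ and
\begin{equation}\label{eq:two}
|(u_1u_2-c_1c_2)\Gamma_{12}|\le C|K_{12}\Gamma_{12}|(u_1^2+u_2^2)
\le CH_{12}^2(u_1^2+u_2^2)+C\Gamma_{12}^2(c_1^2+c_2^2).
\end{equation}
Given $G_0$, the variables $c_1$ and $c_2$ are the same function of the independent points $t_1$ and $t_2$.
By \eqref{eq:Gamma}, both $n^2\E c_1c_2\Gamma_{12}$ and $n^2\E c_1^2\Gamma_{12}^2$ lie between $0$ and $n\E c_1^2\le CS$.
Finally, $n(n-1)\E H_{12}^2u_1^2\le\E\sum_iu_i^2\sum_jH_{ij}^2\le S$.
Together with \eqref{eq:two} and symmetry this proves (ii).
\end{proof}

\section{Optimal Rates and Consistency}\label{sec:main}

We state the four results first and prove them in the subsections that follow.

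\begin{theorem}\label{thm:main}
Under Assumptions 1--3 there is an estimator $\hat\mu^n\in\cH$, constructed without knowledge of $\phi_T$, such that for every $n\ge2$ and every $F\in\cH^*$
\[
c\,r_n(F)^2\le\inf_T\sup_{\|\md\|\le R}\E|T-F(\md)|^2
\le\sup_{\|\md\|\le R}\E|F(\hat\mu^n)-F(\md)|^2\le C\,r_n(F)^2 .
\]
The infimum is over all estimators, which may depend on $F$ and $\phi_T$.
The constants depend only on $\phi_0$ and $R$.
\end{theorem}

\begin{remark}
The upper bound says that $\E\,(\hat\mu^n-\md)\otimes(\hat\mu^n-\md)\preceq C(nU+I)^{-1}$.
Its proof uses the law of the responses only through \eqref{eq:linear}.
It needs only $|a|\le1$, and $e^{\tau\theta}$ may be replaced by any real entire function whose derivative does not vanish on $[-R,R]$.
The bound therefore also holds for probit regression, with $a(y)=y$ and $w=1$.
It holds for additive noise of any known law, without moment conditions, with $a(y)=\sin\tau y$, $w=1$ and $\tau$ small.
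\end{remark}

The remaining results use two further conditions, similar to those of \cite{thorpe17}.

\medskip
\noindent\textbf{Assumptions:}
\begin{enumerate}\setcounter{enumi}{3}
\item $\cI$ is compact and is the support of $\phi_T$, and $t\mapsto\eta_t$ is continuous.
\item If $\int(L_t\nu)^2\phi_T(\mathrm{d}t)=0$ then $\nu=0$.
\end{enumerate}

\begin{theorem}\label{thm:interval}
Under Assumptions 1--4 fix $\kappa\in(0,1)$.
There are a set $D$ of at least $(1-\kappa)n$ indices, data-dependent weights $v_i$ with $\max_{i\in D}|v_i-b''(g(t_i))|=o_p(1)$, and an estimator $\check\mu^n$, all constructed without knowledge of $\phi_T$, with the following property.
Put
\[
G=\sum_{i\in D}v_i\eta_iL_i+R^{-2}I,\qquad s_n(F)^2=(\xi,G^{-1}\xi).
\]
Then, uniformly in $F\ne0$ and $\|\md\|\le R$, we have $s_n(F)=O_p(r_n(F))$ and
\begin{equation}\label{eq:expansion}
F(\check\mu^n)-F(\md)=\Big(\xi,G^{-1}\Big(\sum_{i\in D}\epsilon_i\eta_i-R^{-2}\md\Big)\Big)+o_p(s_n(F)).
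\end{equation}
Moreover, for every $z>\sqrt3$,
\[
\liminf_{n\to\infty}\ \inf_{F\in\cH^*}\ \inf_{\|\md\|\le R}
\PP\big(|F(\check\mu^n)-F(\md)|\le z\,s_n(F)\big)\ge2\Phi(z)-1 .
\]
\end{theorem}

The leading term in \eqref{eq:expansion} is exactly the error of a weighted spline in a linear model.
The condition on $z$ allows every level from $92\%$ upwards.
We turn next to the minimizer $\mu^n$ of \eqref{eq:fn}, which exists and is unique because $f_n$ is lower semi-continuous and strongly convex.

\begin{theorem}\label{thm:cons}
Under Assumptions 1--3 and 5 let $\lambda_n=n^{-p}$ with $0<p\le\frac23$.
Then $F(\mu^n)\to F(\md)$ in probability for every $F\in\cH^*$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
There is a model with Poisson responses and a fixed $\md$, satisfying Assumptions 1--5, in which the following hold.
\begin{itemize}
\item[(i)] If $\lambda_n=n^{-p}$ with $p>\frac23$, then $F(\mu^n)$ is unbounded in probability for some $F\in\cH^*$.
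\item[(ii)] There are sample sizes $n_k\to\infty$ and functionals $F_k$ such that, for every $\delta>0$,
\[
\PP\Big(\inf_{\lambda_{n_k}>0}|F_k(\mu^{n_k})-F_k(\md)|\ge n_k^{1/6-\delta}\,r_{n_k}(F_k)\Big)\to1 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The sharpness statement for $p=\frac12$ in \cite{thorpe17} concerns $\E\|\mu^n\|^2$, and Theorem~\ref{thm:cons} does not require this quantity to be bounded.
Theorem~\ref{thm:sharp} shows a failure of pointwise convergence itself.
The exponent $\frac23$ is sharp over the class of all models; particular models, such as Gaussian ones, allow larger $p$.
\end{remark}

\subsection{Estimating the Exponential}

Let $h(t)=e^{\tau g(t)}$, which takes values in $\cJ=[e^{-\tau R},e^{\tau R}]$.
In the Hilbert space $\cK=\bigoplus_{k\ge0}\cH^{\otimes k}$ define
\[
\zeta_t=\big(2^{-(k+1)/2}\eta_t^{\otimes k}\big)_{k\ge0},\qquad
\varphi=\Big(\frac{2^{(k+1)/2}\tau^k}{k!}(\md)^{\otimes k}\Big)_{k\ge0},\qquad
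\Sigma=\int\zeta_t\otimes\zeta_t\,\phi_T(\mathrm{d}t).
\]
Then $\|\zeta_t\|\le1$, $\|\varphi\|\le C$ and $h(t)=(\zeta_t,\varphi)$.
Computations in $\cK$ need only the kernel $(\zeta_s,\zeta_t)=(2-(\eta_s,\eta_t))^{-1}$.

By Lemma~\ref{lem:linear}, $\varphi$ solves the linear equation $\E[a(y_i)-w(y_i)(\zeta_{t_i},\varphi)\mid t_i]=0$.
Solving an empirical version of it would introduce the bias of a ratio estimator, so we use a recursion that visits each observation once.
Given $N\ge0$ observations, put $\gamma=w_0/4$, $\varphi_0=0$ and
\begin{equation}\label{eq:recursion}
\varphi_k=\varphi_{k-1}+\gamma\big(a(y_k)-w(y_k)(\zeta_{t_k},\varphi_{k-1})\big)\zeta_{t_k},\qquad
\hat\varphi=\frac1{N+1}\sum_{k=0}^N\varphi_k,\qquad \hat h(t)=(\zeta_t,\hat\varphi).
\end{equation}

\begin{lemma}\label{lem:exp}
Under Assumptions 1--3 we have $[\hat h-h]_{N+1}\le C$.
If Assumption 4 also holds then $|\hat h-h|_\infty\to0$ as $N\to\infty$, uniformly in $\|\md\|\le R$.
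\end{lemma}

\begin{proof}
Let $A=\E\,w(y_1)\zeta_{t_1}\otimes\zeta_{t_1}$, so that $w_0\Sigma\preceq A\preceq I$, and let $B=I-\gamma A$.
By \eqref{eq:linear}, the conditional mean of $\varphi_k-\varphi_{k-1}$ given the past is $\gamma A(\varphi-\varphi_{k-1})$.
Therefore
\begin{equation}\label{eq:unrolled}
\varphi_k=(I-B^k)\varphi+\gamma\sum_{j=1}^kB^{k-j}\chi_j,
\end{equation}
where the martingale difference $\gamma\chi_j$ is the $j$th increment minus its conditional mean.
Let $V_k=\sup_{\|x\|\le1}\E(x,\varphi_k)^2$.
As $t_j$ is independent of $\varphi_{j-1}$, for $x\in\cK$ we have
\begin{equation}\label{eq:chi}
\E(x,\chi_j)^2\le\E\big[\big(2+2(\zeta_{t_j},\varphi_{j-1})^2\big)(x,\zeta_{t_j})^2\big]
\le\frac{2(1+V_{j-1})}{w_0}(x,Ax).
\end{equation}
Since $\gamma A\sum_{j<k}B^{2j}\preceq I$, it follows from \eqref{eq:unrolled} that $V_k\le\|\varphi\|^2+\frac12(1+\max_{j<k}V_j)$.
By induction $V_k\le2\|\varphi\|^2+1$, so \eqref{eq:chi} is at most $C(x,Ax)$.

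Put $N_1=N+1$, $Q_l=\gamma\sum_{j=0}^lB^j$ and $T=(N_1A+I)^{-1}$.
Averaging \eqref{eq:unrolled} gives
\[
\hat\varphi-\varphi=-\frac{Q_N\varphi}{\gamma N_1}+\frac1{N_1}\sum_{j=1}^NQ_{N-j}\chi_j .
\]
These operators are all functions of $A$.
For $l\le N$ we have $AQ_l\preceq I$ and $Q_l\preceq N_1I$, and hence $0\preceq Q_l\preceq2N_1T$.
Consequently
\begin{equation}\label{eq:phihat}
\E(x,\hat\varphi-\varphi)^2\le C\|Tx\|^2+CN_1(Tx,ATx)=C(x,Tx)\le C\big(x,(N_1\Sigma+I)^{-1}x\big).
\end{equation}
Taking $x=\zeta_t$ gives $|\hat h-h|_\infty\le C$.
If $x=\int u(t)\zeta_t\,\phi_T(\mathrm{d}t)$ with $u$ real and $\|u\|_{L^2(\phi_T)}\le1$, then $x\otimes x\preceq\Sigma$ and \eqref{eq:phihat} is at most $C/N_1$.
Complex $u$ are treated by separating real and imaginary parts.
This proves the first claim.

Under Assumption 4 the continuous functions $t\mapsto(\zeta_t,(N_1\Sigma+I)^{-1}\zeta_t)$ decrease to the squared norm of the projection of $\zeta_t$ onto $\ker\Sigma$.
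This limit is continuous and vanishes $\phi_T$-almost everywhere, so it vanishes on $\cI$.
By Dini's theorem the convergence is uniform.
\end{proof}

\subsection{Nonlinear Transformations}

Substituting $\hat h$ into a nonlinear function creates a bias of the order of its variance, which may be far larger than $N^{-1/2}$.
The following construction avoids this.

\begin{lemma}\label{lem:transform}
Under Assumptions 1--3 let $\psi:\cI\times\cJ\to\mathbb{R}$ be a known measurable function with $\sup_t\|\psi(t,\cdot)\|_{C^4(\cJ)}\le1$.
From $N\ge1$ observations one can construct a real random function $\hat\psi$ such that
\[
\big[\hat\psi-\psi(\cdot,h(\cdot))\big]_N\le C .
\]
\end{lemma}

\begin{proof}
Using a fixed linear extension operator, extend $\psi(t,\cdot)$ to a $C^4$ function of period $2\pi/\beta$, where this period exceeds the length of $\cJ$.
Then $\psi(t,x)=\sum_{k\in\mathbb{Z}}c_k(t)e^{\mathrm{i}k\beta x}$ with $|c_k(t)|\le C(1+|k|)^{-4}$.
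For $k\ne0$ let $p_k$ be the mass function of a Poisson variable $J_k$ of mean $k^2$.
Its generating function gives
\[
e^{\mathrm{i}k\beta x}=\sum_{j\ge0}p_k(j)\Big(1+\frac{\mathrm{i}\beta x}{k}\Big)^j .
\]
For each $j\ge1$ take $j$ disjoint blocks of $\lfloor N/j\rfloor$ observations, and let $\hat h_{j,1},\dots,\hat h_{j,j}$ be the estimators \eqref{eq:recursion} computed from them.
The same data are reused for different $j$.
Define
\[
\Pi_{j,k}=\prod_{l=1}^j\Big(1+\frac{\mathrm{i}\beta\hat h_{j,l}}{k}\Big),\qquad
\hat\psi=c_0+\operatorname{Re}\sum_{k\ne0}c_k\sum_{j\ge0}p_k(j)\,\Pi_{j,k}.
\]
For $j=0$ and for $j>N$ we have $\Pi_{j,k}=1$, so the series converges absolutely for every realization.

Since $\lfloor N/j\rfloor+1\ge N/j$, Lemma~\ref{lem:exp} gives $[\hat h_{j,l}-h]_N\le C\sqrt j$ and $|\hat h_{j,l}|_\infty\le C$.
Both $\hat h_{j,l}$ and $h$ are real, so
\[
|1+\mathrm{i}\beta\hat h_{j,l}/k|_\infty^2\le\sigma_k,\qquad|1+\mathrm{i}\beta h/k|_\infty^2\le\sigma_k,\qquad\text{where }\sigma_k=1+C/k^2 .
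\]
Replace the factors of $\Pi_{j,k}$ by $1+\mathrm{i}\beta h/k$ one at a time.
They are independent, so Lemma~\ref{lem:product} applies to each of the $j$ differences and yields
\[
\big[\Pi_{j,k}-(1+\mathrm{i}\beta h/k)^j\big]_N\le C|k|^{-1}j^{3/2}\sigma_k^{j/2}.
\]
Now $\E J_k^3\le Ck^6$ and $\E\sigma_k^{J_k}=e^{k^2(\sigma_k-1)}\le C$.
By the Cauchy--Schwarz inequality, the $p_k$-average of the last display is at most $Ck^2$.
Hence
\[
\big[\hat\psi-\psi(\cdot,h(\cdot))\big]_N\le C\sum_{k\ne0}|k|^{-4}k^2\le C.\qedhere
\]
\end{proof}

\subsection{The Optimal Rate -- Proof of Theorem~\ref{thm:main}}

Apply Lemma~\ref{lem:transform} to the first $N=\lceil n/2\rceil$ observations, with $\psi$ a constant multiple of $\tau^{-1}\log x$.
This gives $\hat g$ with $[\hat g-g]_N\le C$.
We define $\hat\mu^n$ to be the ordinary least squares spline fitted to $\hat g$ at the remaining design points:
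\[
\hat\mu^n=\operatorname*{argmin}_{\mu\in\cH}\ \sum_{i>N}\big(\hat g(t_i)-L_i\mu\big)^2+\|\mu\|^2 .
\]
With $G=\sum_{i>N}\eta_iL_i+I$ and $u_i=(\xi,G^{-1}\eta_i)$,
\[
F(\hat\mu^n)-F(\md)=-(G^{-1}\xi,\md)+\sum_{i>N}u_i\,(\hat g-g)(t_i).
\]
The first term is at most $R\|G^{-1}\xi\|$ in absolute value.
Since $n/3\le n-N\le N$, Lemma~\ref{lem:spline} bounds the second moment of each term by $Cr_n(F)^2$.

The lower bound is the usual two-point argument.
Let $F\neq0$ and $\nu=(nU+I)^{-1}\xi/r_n(F)$, so that $F(\nu)=r_n(F)$ and $n(\nu,U\nu)+\|\nu\|^2=1$.
Let $\bar v=\max_{[-R,R]}b''$ and $\delta=\min\{R,\bar v^{-1/2}\}$.
The Kullback--Leibler divergence between the laws of the data under $\md=0$ and $\md=\delta\nu$ is at most $\frac12\bar v\delta^2n(\nu,U\nu)\le\frac12$.
By Pinsker's inequality their total variation distance is at most $\frac12$.
Under one of the two, any estimator therefore makes an error of at least $\delta r_n(F)/2$ with probability at least $\frac14$.
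\qed

\subsection{Confidence Intervals -- Proof of Theorem~\ref{thm:interval}}

We argue along arbitrary sequences of $F\ne0$ and $\md$, which gives the stated uniformity.
Constants may now depend on $\kappa$.
Set aside four blocks of $\lfloor\kappa n/4\rfloor$ observations and let $D$ index the rest.

\paragraph{The estimator.}
Let $\tilde\mu$ be the maximizer of least norm of the likelihood of the first block over $\{\|\mu\|\le R\}$.
Put $\tilde g(t)=L_t\tilde\mu$, $\tilde h=e^{\tau\tilde g}$, $v=b''(\tilde g)$ and $v_i=v(t_i)$.
By the Arzel\`a--Ascoli theorem the functions $t\mapsto L_t\mu$, $\|\mu\|\le R$, form a relatively compact subset of $C(\cI)$.
A finite net and Chebyshev's inequality show that the average log-likelihood is within $o_p(1)$ of its mean, uniformly on this set.
As $b''\ge c$, it follows that $\|\tilde g-g\|_{L^2(\phi_T)}=o_p(1)$.
Compactness and the full support of $\phi_T$ then give
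\begin{equation}\label{eq:pilot}
\sup_{t\in\cI}|\tilde g(t)-g(t)|=o_p(1).
\end{equation}

The error made in linearizing the mean at $\tilde g$ is $q=b'(g)-b'(\tilde g)-v\,(g-\tilde g)$.
As a function of $(\tilde h,h)\in\cJ^2$ it is smooth and vanishes to second order on the diagonal.
Thus $q=(h-\tilde h)^2\Psi(\tilde h,h)$ for a known smooth $\Psi$.
Compute $\hat h_2$ and $\hat h_3$ from the second and third blocks by \eqref{eq:recursion}.
Compute $\hat\Psi$ from the fourth by Lemma~\ref{lem:transform}, applied after rescaling to $\psi(t,x)=\Psi(\tilde h(t),x)$.
Set
\[
\hat q=(\hat h_2-\tilde h)(\hat h_3-\tilde h)\hat\Psi,\qquad
\tilde y_i=\tilde g(t_i)+\frac{y_i-b'(\tilde g(t_i))-\hat q(t_i)}{v_i},
\]
and let $\check\mu^n$ minimize $\sum_{i\in D}v_i(\tilde y_i-L_i\mu)^2+R^{-2}\|\mu\|^2$.
With $u_i=(\xi,G^{-1}\eta_i)$ we obtain
\begin{equation}\label{eq:three}
F(\check\mu^n)-F(\md)=\sum_{i\in D}u_i\epsilon_i-R^{-2}(G^{-1}\xi,\md)+\sum_{i\in D}u_i\,(q-\hat q)(t_i).
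\end{equation}

\paragraph{The remainder.}
Condition on the first block and write
\[
\hat q-q=(\hat h_2-h)(\hat h_3-\tilde h)\hat\Psi+(\hat h_3-h)(h-\tilde h)\hat\Psi+\big(\hat\Psi-\Psi(\tilde h,h)\big)(h-\tilde h)^2 .
\]
In each term the first factor has bounded noise level and is independent of the others.
Lemmas~\ref{lem:product}, \ref{lem:exp} and~\ref{lem:transform}, with \eqref{eq:pilot}, give
\[
[\hat q-q]_n\le C\Big(|\hat h_3-h|_\infty+\sup_t|h(t)-\tilde h(t)|\Big)=o_p(1).
\]
Still conditionally, apply Lemma~\ref{lem:spline} with $\eta_t$ replaced by $(v(t)/\bar v)^{1/2}\eta_t$, with $\rho=1/(\bar vR^2)$ and with $X=(q-\hat q)/(\bar v\,v)^{1/2}$.
Since $c\le v\le\bar v$, it shows that $s_n(F)=O_p(r_n(F))$ and that the last term of \eqref{eq:three} is $o_p(r_n(F))$.
For $\nu$ as in the previous subsection, $r_n(F)^2=(\xi,\nu)^2\le s_n(F)^2(\nu,G\nu)$ and $\E(\nu,G\nu)\le C$.
Hence $r_n(F)=O_p(s_n(F))$, which proves \eqref{eq:expansion}.

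\paragraph{Coverage.}
Write $s_n=s_n(F)$.
For each $t\in\cI$, Lemma~\ref{lem:spline}(i) gives
\[
\E(\eta_t,G^{-1}\eta_t)\le C\big(\eta_t,(nU+I)^{-1}\eta_t\big)\to0,
\]
where the limit is found as in Lemma~\ref{lem:exp}.
The functions $t\mapsto\|G^{-1/2}\eta_t\|$ are equicontinuous because $\|G^{-1/2}\|\le R$.
Thus $\max_i|u_i|/s_n\le\sup_t\|G^{-1/2}\eta_t\|=o_p(1)$, and so $\sum_i|u_i|^3/s_n^3=o_p(1)$.

Condition on everything except the responses in $D$.
By Lindeberg's replacement argument, the law of the first two terms of \eqref{eq:three}, divided by $s_n$, is at Prokhorov distance $o_p(1)$ from $N(\beta,\sigma^2)$, where
\[
\sigma^2s_n^2=\sum_{i\in D}b''(g(t_i))u_i^2,\qquad \beta^2s_n^2\le R^{-2}\|G^{-1}\xi\|^2 .
\]
Since $s_n^2=\sum_{i\in D}v_iu_i^2+R^{-2}\|G^{-1}\xi\|^2$, we have $\beta^2+\sigma^2\le1+o_p(1)$ by \eqref{eq:pilot}.
It remains to check the elementary inequality
\[
\PP\big(|N(\beta,\sigma^2)|>z\big)\le2-2\Phi(z)\qquad\text{for }\beta^2+\sigma^2\le1,\ z\ge\sqrt3,
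\]
and to apply it at values slightly below the given $z$.
By scaling and symmetry we may take $\sigma^2=1-\beta^2$ with $0\le\beta<1$.
Differentiation shows that the probability is non-increasing in $\beta$ wherever $z\beta\ge\tanh(z\beta/(1-\beta^2))$.
This is clear if $x=z\beta\ge1$.
For $x<1$ it reads $\sum_{k\ge0}x^{2k+1}/(2k+1)\ge\sum_{k\ge0}x^{2k+1}/z^{2k}$, which holds because $3^k\ge2k+1$.
\qed

\subsection{Consistency of Penalized Likelihood -- Proof of Theorem~\ref{thm:cons}}

Write $\lambda=\lambda_n$.
We show that $\mu^n$ is close in norm to a deterministic vector plus a term that is linear in the noise.
Let $\mu_\lambda$ minimize
\[
\int\big(b(L_t\mu)-b(g(t))-b'(g(t))(L_t\mu-g(t))\big)\phi_T(\mathrm{d}t)+\frac\lambda2\|\mu\|^2 .
\]
The integrand is non-negative, so comparison with $\md$ gives $\|\mu_\lambda\|\le R$ and $\int(L_t\mu_\lambda-g(t))^2\phi_T(\mathrm{d}t)\le C\lambda$.
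By Assumption 5 the only weak limit point of $\mu_\lambda$ as $\lambda\to0$ is $\md$.
Hence $F(\mu_\lambda)\to F(\md)$.
The first order condition for $\mu_\lambda$ shows that
\[
W=\frac1n\sum_{i=1}^n\big(b'(L_i\mu_\lambda)-b'(g(t_i))\big)\eta_i+\lambda\mu_\lambda
\]
is centred, and therefore $\E\|W\|^2\le C\lambda/n$.
Define
\[
U_n=\frac1n\sum_{i=1}^n\eta_iL_i,\qquad
A=\frac1n\sum_{i=1}^nb''(L_i\mu_\lambda)\eta_iL_i+\lambda I,\qquad
Z=\frac1n\sum_{i=1}^n\epsilon_iA^{-1}\eta_i ,
\]
so that $A\succeq c(U_n+\lambda I)$.
Given $\mathcal{G}_n=\sigma(t_1,\dots,t_n)$ the $\epsilon_i$ are independent and centred.
The Marcinkiewicz--Zygmund inequality gives, for $\mathcal{G}_n$-measurable $x\in\cH$ and $k=1,2,4$,
\begin{equation}\label{eq:MZ}
\E\big[(x,Z)^{2k}\mid\mathcal{G}_n\big]\le C\Big(\frac{(x,A^{-1}x)}{n}\Big)^k\le\frac{C\|x\|^{2k}}{(n\lambda)^k}.
\end{equation}
As $n\lambda\ge n^{1/3}$, the cases $k=1$ and $k=4$ give $F(Z)=o_p(1)$ and $\max_i|L_iZ|=o_p(1)$.

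Let $P_m$ be the projection onto the first $m$ vectors of an orthonormal basis of $\cH$.
The eigenvalues of $U_n$ after the $m$ largest sum to at most $\tr(U_n(I-P_m))$, so
\[
\lambda\,\E\tr(U_nA^{-1})\le C\lambda m+C\,\E\|(I-P_m)\eta_1\|^2 .
\]
Letting $n$ and then $m$ increase shows that $\frac1n\sum_i(\eta_i,A^{-1}\eta_i)=\tr(U_nA^{-1})=o_p(1/\lambda)$.
The case $k=2$ of \eqref{eq:MZ} now gives
\begin{equation}\label{eq:fourth}
\frac1n\sum_{i=1}^n(L_iZ)^4=o_p\big((n\lambda)^{-2}\big).
\end{equation}

Put $\mu_*=\mu_\lambda+Z$.
With probability tending to one, Taylor's theorem gives
\[
\nabla f_n(\mu_*)=W+\frac1n\sum_{i=1}^n\Delta_i\eta_i,\qquad|\Delta_i|\le C(L_iZ)^2 .
\]
On the same event, for any small fixed $\delta>0$ and all $\nu$ with $\|\nu\|=\delta$,
\begin{align*}
\frac{f_n(\mu_*+\nu)-f_n(\mu_*)}{\lambda}
&\ge\frac{\delta^2}2-\frac{\delta\|W\|}{\lambda}+\frac1{n\lambda}\sum_{i=1}^n\big(\Delta_iL_i\nu+c(L_i\nu)^2\big)\\
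&\ge\frac{\delta^2}2-\frac{\delta\|W\|}{\lambda}-\frac C{n\lambda}\sum_{i=1}^n\Delta_i^2
=\frac{\delta^2}2-O_p\Big(\frac1{\sqrt{n\lambda}}\Big)-o_p\Big(\frac1{n^2\lambda^3}\Big),
\end{align*}
by \eqref{eq:fourth}.
For $p\le\frac23$ we have $n^2\lambda^3\ge1$, so this is positive with probability tending to one.
By convexity $\|\mu^n-\mu_*\|=o_p(1)$.
Hence $F(\mu^n)=F(\mu_\lambda)+F(Z)+o_p(1)\to F(\md)$.
\qed

\subsection{Sharpness of the Exponent -- Proof of Theorem~\ref{thm:sharp}}

\paragraph{The model.}
Take $b(\theta)=e^\theta$.
For $k\ge2$ let $M=M_k=2^{k^2}$, let $\cH^{(k)}$ have orthonormal basis $e_0^k,e_1^k,\dots,e_{M^2}^k$, and let $\cH=\bigoplus_{k\ge2}\cH^{(k)}$.
The design selects block $k$ with probability $2^{1-k}$ and then selects uniformly one of the vectors
\[
k^{-1}\big(\pm e_j^k+M^{-1}e_0^k\big),\qquad1\le j\le M^2 .
\]
Index these vectors by $t=1,\frac12,\frac13,\dots$, block after block, and assign the zero vector to $t=0$.
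With $\md=\sum_k2^{-k}e_0^k$ and $R=1$, Assumptions 1--5 hold.

Let $F_k=(e_0^k,\cdot)$ and $n=n_k=2^kM^3$.
Each design point in block $k$ is then observed $M$ times on average.
Since $nUe_0^k=2Mk^{-2}e_0^k$,
\begin{equation}\label{eq:rk}
r_{n_k}(F_k)=(1+2M/k^2)^{-1/2}=n_k^{-1/6+o(1)} .
\end{equation}

The minimization of $f_n$ separates over the blocks.
In block $k$ use the coordinates $x=F_k(\mu)/k$ and $\theta_j=(e_j^k,\mu)/k$.
Put $x^\dagger=2^{-k}/k$ and $\varrho=n\lambda_nk^2/M$.
Let $N_j^\pm$ be the numbers of observations at the two design points with index $j$, and $Y_j^\pm$ the sums of their responses.
The contribution of the block to $nf_n$ is
\[
\sum_j\Big(e^{x/M}\big(N_j^+e^{\theta_j}+N_j^-e^{-\theta_j}\big)-(Y_j^+-Y_j^-)\theta_j-(Y_j^++Y_j^-)\frac xM\Big)
+\frac{\varrho M}2\Big(x^2+\sum_j\theta_j^2\Big).
\]
Its minimum over the $\theta_j$ is a smooth convex function $\Lambda(x)$, which is minimized at $F_k(\mu^n)/k$.
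We claim that, as $k\to\infty$ and uniformly in $|x|\le1$ and $\varrho>0$,
\begin{equation}\label{eq:profile}
\frac{\Lambda'(x)}M=2(x-x^\dagger)+\frac2{(2+\varrho)^2}+\varrho x+O_p(M^{-1/4}).
\end{equation}
The second term is the bias caused by the nonlinearity and the third is the bias caused by the penalty.

\paragraph{Proof of \eqref{eq:profile}.}
Let $E_j^\pm=Y_j^\pm-e^{x^\dagger/M}N_j^\pm$, $E_j=E_j^+-E_j^-$ and $\ell=\log M$.
By Bernstein's inequality and a union bound, all $|N_j^\pm-M|$ and $|E_j^\pm|$ are at most $\ell\sqrt M$ with probability tending to one.
On this event the minimizing $\theta_j$ satisfies
\[
e^{x/M}\big(N_j^+(e^{\theta_j}-1)-N_j^-(e^{-\theta_j}-1)\big)+\varrho M\theta_j=E_j+O(1).
\]
The left side vanishes at $\theta_j=0$ and has derivative at least $M$, so $\theta_j=O(\ell/\sqrt M)$.
It therefore equals $(2+\varrho)M\theta_j+O(\ell^2)$, and
\[
\theta_j=\frac{E_j}{(2+\varrho)M}+O\Big(\frac{\ell^2}M\Big).
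\]
Now $\Lambda'(x)/M-\varrho x$ is the average over $j$ of
\begin{multline*}
e^{x/M}\big(N_j^+e^{\theta_j}+N_j^-e^{-\theta_j}\big)-Y_j^+-Y_j^-\\
=2(x-x^\dagger)-(E_j^++E_j^-)+\frac{(N_j^+-N_j^-)E_j}{(2+\varrho)M}+\frac{E_j^2}{(2+\varrho)^2M}+O\Big(\frac{\ell^3}{\sqrt M}\Big).
\end{multline*}
Given the design, the $E_j^\pm$ are independent centred Poisson variables with variances $M+O(\ell\sqrt M)$.
By Chebyshev's inequality, the averages over the $M^2$ indices of $E_j^++E_j^-$, of $(N_j^+-N_j^-)E_j/M$ and of $E_j^2/M-2$ are all $O_p(\ell/\sqrt M)$.
None of them involves $x$ or $\varrho$, so \eqref{eq:profile} follows.

\paragraph{Part (i).}
If $p>\frac23$ then $\varrho\to0$, and \eqref{eq:profile} at $x=-\frac18$ tends to $\frac14$ in probability.
By convexity, $\PP(F_k(\mu^{n_k})<-k/8)\to1$.
The maps $F\mapsto F(\mu^{n_k})$ are linear and continuous from $\cH^*$ into the space of random variables with convergence in probability.
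If $F(\mu^n)$ were bounded in probability for every $F$, these maps would be equicontinuous by the Banach--Steinhaus theorem \cite[Theorem 2.6]{rudin91}.
Since $\|F_k/k\|\to0$, we would then have $F_k(\mu^{n_k})/k\to0$ in probability, a contradiction.

\paragraph{Part (ii).}
At $x=x^\dagger/2$ the main terms in \eqref{eq:profile} are $-x^\dagger+2(2+\varrho)^{-2}+\varrho x^\dagger/2$.
This is at least $x^\dagger$ if $\varrho\ge4$, and at least $\frac1{18}-x^\dagger$ if $\varrho\le4$.
Also $M^{-1/4}=o(x^\dagger)$.
With probability tending to one, therefore, $\Lambda'(x^\dagger/2)>0$ for all $\varrho>0$ at once.
On this event
\[
F_k(\md)-F_k(\mu^{n_k})>2^{-k-1}=n_k^{-o(1)}\qquad\text{for every }\lambda_{n_k}>0 .
\]
Comparison with \eqref{eq:rk} completes the proof.
\qed

\section{Application to the Special Spline Model}\label{sec:special}

Let $\cH=H^m([0,1]^d)$ with $2m>d$, let $L_t\mu=\mu(t)$, and let $\cI$ be the support of $\phi_T$.
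The space $\cH$ embeds in a H\"older space, so $t\mapsto\eta_t$ is bounded and continuous.
After rescaling the norm, Assumptions 1 and 4 hold for every design distribution, including singular ones.
Theorems~\ref{thm:main} and~\ref{thm:interval} thus apply to logistic and Poisson splines with no condition on the design.
To find the minimax rate for a given functional it remains only to evaluate
\[
r_n(F)=\sup\Big\{F(\nu):\ n\int\nu^2\dd\phi_T+\|\nu\|^2\le1\Big\}.
\]
We give two examples.
In this section constants depend on $m$, $d$ and any stated bounds on the design.

\paragraph{1. Values and derivatives under a regular design.}
Suppose that $\phi_T$ has a density bounded above and away from zero on $[0,1]^d$.
Let $F(\mu)=\partial^\alpha\mu(x)$ with $|\alpha|<m-d/2$.
The Sobolev inequality on a subcube of side $\delta=n^{-1/(2m)}$ containing $x$ gives
\[
|\partial^\alpha\nu(x)|^2\le C\delta^{2m-d-2|\alpha|}\Big(n\int\nu^2\dd\phi_T+\|\nu\|^2\Big).
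\]
A smooth bump of width $\delta$ attains this order, so $r_n(F)^2\asymp n^{-1+(d+2|\alpha|)/(2m)}$.

\paragraph{2. Values under an arbitrary design.}
Let $m=d=1$, $F(\mu)=\mu(x)$ and $\pi(\delta)=\phi_T([x-\delta,x+\delta])$.
Then, with absolute constants,
\[
r_n(F)^2\asymp\delta_n:=\min\{\delta>0:\ n\delta\,\pi(\delta)\ge1\}.
\]
For the upper bound, average $\nu(x)^2\le2\nu(t)^2+2\delta_n\|\nu'\|_{L^2}^2$ over $|t-x|\le\delta_n$ with respect to $\phi_T$.
For the lower bound, take a tent function centred at $x$ with half-width $\delta_n/2$ and height $\sqrt{\delta_n}$.
The estimator $\hat\mu^n$ attains this rate at every $x$, however the design concentrates or vanishes near $x$.

\end{document}
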